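# The computational price of a link that is not one-to-one in the functional single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Ma and Wang (2015) estimate a risk score $m\{w(t)^Tz\}$ with time-varying weights, assuming that the link $m$ is one-to-one. We determine what is lost without that assumption. We consider a fixed number $d\ge2$ of uniformly distributed scores, no linear part, and Hölder smoothness $q\ge1$ for $m$ and $s\ge1$ for $w$. The minimax $L_2$ rate is the same with or without injectivity. However, under the partite hypergraph planted clique conjecture, the best exponent attainable in polynomial time for arbitrary links is
$$\min\Big\{\frac q{2q+1},\ \frac s{2s+1},\ \frac{2qs}{4qs+s+2}\Big\}.$$
For $C^1$ functions this gives $n^{-2/7}$ in place of $n^{-1/3}$, even with two scores. For one-to-one links we attain the minimax rate in polynomial time, up to logarithms, with no lower bound on $|m'|$. Under the same conjecture, testing for a score effect has a computational gap for all $q,s\ge1$.

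## 1. Introduction

A single index model reduces several covariates to one weighted score, and in longitudinal studies the weights may change with age. For subject $i=1,\dots,n$ at visit $k$, Jiang, Ma and Wang (2015), henceforth JMW, proposed the model
$$E(D_{ik}\mid X_{ik},Z_{ik},T_{ik})=H[m\{w(T_{ik})^TZ_{ik}\}+\beta^TX_{ik}].\tag{1}$$
Here $H$ is known, $m$ is an unknown one-to-one function, and the components of $w(t)\in\mathbb R^d$ are positive and sum to one. Their identifiability result takes $m$ and $w$ to be $C^1$. To keep the computation manageable, they estimate $w$ locally in time and $m$ by splines. Their theory assumes that the iteration reaches a root near the truth, which they note is hard to guarantee.

We ask how far such results can be extended by a procedure that must find the solution itself, and whether it needs $m$ to be one-to-one. The difficulty is present without $X$, so we omit $X$ and take $H$ to be the identity. Binary outcomes are treated in Section 3.

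Fix $d\ge2$, $q,s\ge1$, $\Lambda\ge1$ and $0<\kappa<1/d$. Let $\Theta$ consist of the pairs $(m,w)$ of functions on $[0,1]$ with
$$\|m\|_{C^q}\le\Lambda,\qquad\|w_j\|_{C^s}\le\Lambda,\qquad w_j\ge\kappa,\qquad\sum_jw_j=1.$$
The $C^r$ norm is the largest of the sup norms of the derivatives up to order $\lfloor r\rfloor$ and, for noninteger $r$, the Hölder seminorm of the last derivative. Write $f(t,z)=m\{w(t)^Tz\}$, and let $\|\cdot\|$ be the $L_2$ norm on $[0,1]^{1+d}$. In the *Gaussian model*, each subject has the same fixed number of visits, all visits are independent, $(T,Z)$ is uniform on $[0,1]^{1+d}$, and the errors are $N(0,1)$. Define
$$\alpha_*=\min\Big\{\frac q{2q+1},\frac s{2s+1}\Big\},\qquad\alpha_c=\frac{2qs}{4qs+s+2}.$$

**Proposition 1.** *In the Gaussian model, the minimax rate for $\|\hat f-f\|$ is $n^{-\alpha_*}$, both over $\Theta$ and over its subset with one-to-one links.*

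This benchmark is a standard consequence of entropy bounds. Rates of this kind for nested models appear in Horowitz and Mammen (2007) and Schmidt-Hieber (2020), whose estimators require near-global minimization of a nonconvex criterion.

Proposition 1 suggests that injectivity can be dropped at no cost. We show that, under a standard complexity conjecture, the best polynomial-time exponent over $\Theta$ is $\min(\alpha_*,\alpha_c)$. This is smaller than $\alpha_*$ exactly when $s<2$ and $q<1+s/2$. For one-to-one links, the exponent $\alpha_*$ is always attainable in polynomial time.

The closest earlier results concern constant weights and growing dimension. Kalai and Sastry (2009) showed that monotone links can be learned in polynomial time. Damian et al. (2024) established gaps for general links against statistical query and low-degree algorithms. With constant weights and fixed $d$, a grid search over the index takes polynomial time, so the gap found here is created by the time variation.

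Our lower bound is an average-case reduction, following Berthet and Rigollet (2013), Ma and Wu (2015) and Zhang and Xia (2018). We take the conjecture from Brennan and Bresler (2020), along with their device of turning bits into Gaussians, applying a contraction and restoring the missing noise. The new step is to encode a hyperclique in a single smooth curve, using many nested time scales whose transitions are staggered. This gives the exact exponent in every fixed dimension.

Section 2 presents the procedures and theorems. Section 3 applies them to particular models, and Section 4 discusses their scope. Proofs are in the Appendices.

## 2. Estimation procedures and computational limits

### 2.1. Notation

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $(m,w)$. The Euclidean norm is $|\cdot|$. Put
$$\mathcal S=\Big\{v\in\mathbb R^d:\sum_jv_j=1,\ \min_jv_j\ge\kappa/2\Big\},$$
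$$r(u)=u(1-u),\qquad\tau_h(u)=\operatorname{logit}^{-1}(\operatorname{logit}u+h).$$
Let $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ refer to $L_2[0,1]$ with weight $p=r^{d-1}$.

For a target exponent $\alpha$, set
$$N=n/(\log n)^4,\qquad\rho=N^{-\alpha},\qquad K=\lceil\rho^{-1/q}\rceil.$$
Let $\mathcal G$ be the splines of order $\lceil q\rceil+2$ with simple knots at the multiples of $1/K$. They are $C^1$, $\dim\mathcal G\asymp K$, and some $m_K\in\mathcal G$ has $\|m-m_K\|_\infty\lesssim\rho$ [de Boor (2001)].

For a time window $I$, let $\|\cdot\|_I$ be the $L_2$ norm under the uniform law on $I\times[0,1]^d$. For $v:I\to\mathcal S$, let $P_v$ denote the orthogonal projection onto $\{g(v(t)^Tz):g\in\mathcal G\}$, and also its kernel. Put
$$R_I(v)=\|f-P_vf\|_I^2.$$

Let $\mathcal V_I$ be the polynomial maps $I\to\mathcal S$ of degree at most $\lfloor s\rfloor$ whose first $d-1$ coordinates, expanded at the left end of $I$, have coefficients in $n^{-1}\mathbb Z\cap[-2\Lambda,2\Lambda]$. This set has polynomial size. When $|I|$ is below a small constant, Taylor's theorem gives $v^*\in\mathcal V_I$ with
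$$\sup_I|v^*-w|\lesssim|I|^s+n^{-1}.\tag{2}$$

Algorithms may be randomized. They may use real arithmetic, take matrix square roots and sample from explicit univariate densities. An estimator runs in polynomial time if it can be evaluated at any point in time polynomial in $n$.

### 2.2. Estimation procedures

We use only the first visit of each subject, and write $O_i=(T_i,Z_i)$. Split the subjects into $C\log n$ equal batches. Each pass through the windows, and each other estimate below, uses a fresh batch.

Within a window $I$, form disjoint groups of $n_I=\lceil N|I|\rceil$ observations. The *median estimate* of a quantity is the median of $C\log n$ independent copies of an unbiased statistic computed from these groups. If there are too few observations, the output is arbitrary.

For two groups $G_1,G_2$, the statistic
$$n_I^{-2}\sum_{i\in G_1,\,j\in G_2}D_iD_j(P_{v'}-P_v)(O_i,O_j)\tag{3}$$
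is unbiased for $R_I(v)-R_I(v')$. Let $\hat\Delta(v,v')$ be its median estimate. To *select* from a list is to minimize $\max_{v'}\hat\Delta(v,v')$ over that list. This is the min-max median-of-means principle [Lecué and Lerasle (2020)].

*Step 1.* For each power of two $B\le\sqrt n$, divide $[0,1]$ into $B$ equal windows. Select from $\mathcal V_I$ in each window, and join the selected pieces. This gives a list of $O(\log n)$ weight functions.

*Step 2.* Select $\hat w$ from this list, with $I=[0,1]$.

*Step 3.* Let $\hat f$ be the average of $D_iP_{\hat w}(O_i,\cdot)$ over a batch. It has the form $\hat m\{\hat w(t)^Tz\}$ with $\hat m\in\mathcal G$.

For monotone links we replace Step 1 by successive refinement. Iterating a weighted gradient statistic is an idea of Hristache, Juditsky and Spokoiny (2001). Here the weighting is learned from all times and then applied in each window.

*Step 1′.* Fix a small constant $\varepsilon_0>0$. Start with $\delta=2$ and $v^\circ\equiv\mathbf1/d$. While $\delta\ge\rho$, do the following.

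(a) Cover $\{u:|\operatorname{logit}u|\le\log n\}$ by bins of length $1/K$ on the logit scale. On each bin, let $\hat g$ be the batch average of $D\,1\{v^\circ(T)^TZ\in\text{bin}\}$, divided by the probability of that event. Set $\hat g=0$ elsewhere. Put
$$\bar\delta=\max(\delta,1/K),\qquad h_0=(4/\kappa+3)\bar\delta,\qquad\gamma=|\hat g\circ\tau_{h_0}-\hat g\circ\tau_{-h_0}|.$$

(b) Take $B\asymp(\varepsilon_0\delta)^{-1/s}$ equal windows, so that (2) gives $\sup_I|v^*-w|\le\varepsilon_0\delta$. In each window keep the $v\in\mathcal V_I$ with $\sup_I|v-v^\circ|\le2\delta$, and stop if there are none. With $u=v^Tz$ and $x=z-u\mathbf1$, put
$$\zeta_v(z)=\frac{x}{r(u)}1\{|x|\le r(u)\}.$$
Among the kept candidates minimize $\max_{v'}\hat S(v,v')$, where $\hat S$ is the median estimate, based on group averages, of
$$S(v,v')=E\big[D\,\gamma\{v(T)^TZ\}\,\{v'(T)-v(T)\}^T\zeta_{v(T)}(Z)\mid T\in I\big].$$

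(c) Join the minimizers to form the new $v^\circ$, and halve $\delta$.

Run Step 1′ for both $D$ and $-D$, and pass all iterates to Step 2.

Both procedures take polynomial time. In particular, the Gram matrices and bin probabilities are integrals in fixed dimension with polynomially bounded inverses, so quadrature on a polynomial grid makes the numerical error negligible.

### 2.3. Asymptotic properties

We use the following conditions.

(A1) $(m,w)\in\Theta$, and $d,q,s,\Lambda,\kappa$ are fixed and known.

(A2) The subjects are independent and identically distributed. At the first visit, $(T,Z)$ is uniform on $[0,1]^{1+d}$, $E(D\mid T,Z)=f(T,Z)$ and $\operatorname{var}(D\mid T,Z)\le\Lambda^2$. Dependence within a subject is unrestricted.

For the third condition, take a vertex set divided into $eb$ known parts of size $L$. Under the null hypothesis, each set of $e$ vertices is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also drawn uniformly from each part, and all hyperedges among the drawn vertices are added.

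(A3) For all fixed integers $e,\nu\ge2$ and $L=\lceil b^{1+1/\nu}\rceil$, no polynomial-time test has both error probabilities tending to zero as $b\to\infty$ through even integers.

The clique size $eb$ is polynomially smaller than the square root of the number of vertices. Thus (A3) is a special case of the $k$-partite hypergraph planted clique conjecture [Brennan and Bresler (2020), Conjecture 2.3 in the arXiv version]. It is unproved. It is distinct from the worst-case Hyperclique Hypothesis for cliques of constant size, which Fischer (2026) refuted.

**Theorem 1.** *Assume (A1), (A3) and the Gaussian model, and let $\varepsilon>0$.*

*(i) No polynomial-time test of $m=0$ against $\{(m,w)\in\Theta:\|f\|\ge n^{-\alpha_c-\varepsilon}\}$ has both error probabilities tending to zero uniformly.*

*(ii) No polynomial-time estimator satisfies*
$$\sup_\Theta\Pr(\|\hat f-f\|>n^{-\alpha_c-\varepsilon})\to0.$$
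*The same is true for estimation of $m$ in $L_2[0,1]$.*

When $s<2$, we have $\alpha_c<q/(2q+1)$ for every $q$. Under (A3), the usual spline rate for $m$, which Theorem 3 of JMW approaches, therefore cannot hold uniformly over $\Theta$ for a polynomial-time method. This includes their range $q>3$.

**Theorem 2.** *Assume (A1) and (A2), and take $\alpha=\min(\alpha_*,\alpha_c)$. Steps 1–3 give*
$$\sup_\Theta\Pr(\|\hat f-f\|>CN^{-\alpha})\to0.$$

Together with Proposition 1 and Theorem 1, this identifies the polynomial-time exponent. The procedure estimates $w$ separately in each window and then fits one spline, which is the division of labor that JMW advocate. Under (A3), no efficient way of coupling the windows improves the exponent over $\Theta$.

**Theorem 3.** *Assume (A1) and (A2), and take $\alpha=\alpha_*$ and $\varepsilon_0$ sufficiently small. Steps 1′, 2 and 3 give*
$$\Pr(\|\hat f-f\|>CN^{-\alpha_*})\to0$$
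*uniformly over all $(m,w)\in\Theta$ with $m$ monotone, and hence over all with $m$ one-to-one.*

The link may have arbitrarily small amplitude. It may also have flat stretches, such as the ceiling effect that JMW found in the Huntington's disease data.

**Theorem 4.** *Assume (A1) and the Gaussian model. For large $C$, a polynomial-time test of $m=0$ against $\|f\|\ge CN^{-\alpha_c}$ has both error probabilities tending to zero uniformly. A test by exhaustive search does the same against $\|f\|\ge CN^{-\alpha_t}$, where*
$$\alpha_t=\frac{2qs}{4qs+s+1}>\alpha_c.$$

Thus Theorem 1(i) is sharp, and under (A3) testing has a computational gap for all $q,s\ge1$.

## 3. Application to particular models

The table lists the exponents in four cases. The two middle columns of exponents are optimal under (A3). The last is attained, but we do not claim that it is optimal.

| $(q,s)$ | Minimax estimation, and polynomial time for one-to-one links | Polynomial-time estimation, all links | Polynomial-time test | Exhaustive test |
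|---|---|---|---|---|
| $(1,1)$ | $1/3$ | $2/7$ | $2/7$ | $1/3$ |
| $(1,3/2)$ | $1/3$ | $6/19$ | $6/19$ | $6/17$ |
| $(1,2)$ | $1/3$ | $1/3$ | $1/3$ | $4/11$ |
| $(4,2)$ | $2/5$ | $2/5$ | $4/9$ | $16/35$ |

For $d=2$, the first row concerns $m\{z_2+a(t)(z_1-z_2)\}$ with two unknown $C^1$ functions of one variable. Under (A3), no polynomial-time training algorithm, for neural networks or otherwise, attains the minimax rate on this class of compositions.

The estimation results extend to the logistic model used by JMW. Replacing a Gaussian response $D$ by $1\{D>0\}$ gives a logistic model with link $\tilde m=\operatorname{logit}\circ\,\Phi\circ m$, where $\Phi$ is the normal distribution function. The links in the proof of Theorem 1 tend to zero in $C^q$. Hence so does $\tilde m$, and $|\tilde m|\asymp|m|$. Theorem 1 therefore holds for independent binary outcomes. Theorems 2 and 3 apply to $H\circ m$, after which one clips the estimate and applies $H^{-1}$.

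## 4. Conclusion and discussions

Injectivity of the link has no effect on the minimax rate for the risk score. Under (A3), it cannot be dropped without a polynomial loss for efficient estimators when $s<2$ and $q<1+s/2$. Outside that region it can be dropped at a cost of at most logarithms.

Our statements are uniform over a class. The hard links depend on $n$ and have small amplitude, so they do not contradict the limit theorems of JMW for a fixed truth. Our upper bounds use a known design, known smoothness and no linear part. Their running times are polynomials of high degree, and they are intended to show sharpness. We do not know whether (A3) can be replaced by the planted clique conjecture for graphs.

## Appendix A: Two lemmas and proof of Proposition 1

For $g\in L_2(p)$, define
$$\omega_g(\delta)=\sup_{|h|\le\delta}\|g\circ\tau_h-g\|_p,\qquad\omega=\omega_m.$$
This is a weighted modulus of the kind studied by Ditzian and Totik (1987). All shifts $h$ and scales $\delta$ below are bounded by constants.

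For such $h$ we have $\partial_h\tau_h=r\circ\tau_h\asymp r$ and $\tau_h'\asymp1$. So composition with $\tau_h$ changes the $p$-integral of a nonnegative function by at most a constant factor. Writing $\phi(h)=\|g\circ\tau_h-g\|_p$, it follows that $\phi(h)\lesssim\phi(h')+\phi(h-h')$. Iterating this inequality, and averaging it over $h'$ of the same sign as $h$, gives respectively
$$\omega_g(C\delta)\lesssim\omega_g(\delta),\qquad\omega_g(\delta)^2\lesssim\delta^{-1}\int_{-\delta}^\delta\phi(h)^2\,dh.\tag{4}$$

**Lemma 1.** *Let $Z$ be uniform on the cube, let $v,w\in\mathcal S$ be fixed vectors, and put $\delta=|v-w|$. The density of $v^TZ$ is of order $p$, and*
$$|\operatorname{logit}w^TZ-\operatorname{logit}v^TZ|\le4\delta/\kappa.\tag{5}$$
*Moreover, for all $g,G\in L_2(p)$,*
$$E\{g(w^TZ)-g(v^TZ)\}^2\lesssim\omega_g(\delta)^2\lesssim E\{g(w^TZ)-G(v^TZ)\}^2.\tag{6}$$

*Proof.* Given $v^TZ=u$, the vector $x=Z-u\mathbf1$ is uniform on a convex subset of $v^\perp$. This set contains the centered ball of radius $r(u)$. It lies in the ball of radius $Cr(u)$, because $z_j\le2u/\kappa$ and $1-z_j\le2(1-u)/\kappa$. This proves the density claim.

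The ratios $w_j/v_j$ lie between $e^{-2\delta/\kappa}$ and $e^{2\delta/\kappa}$. Applying this to $Z$ and to $\mathbf1-Z$ proves (5).

Assume $\delta>0$, and let $\Pi$ project onto $v^\perp$. Then $w^TZ=u+(\Pi w)^Tx$. Write $w-v=\Pi w+av$ and sum the coordinates. This gives $|a|\le\sqrt d\,|\Pi w|$, and hence
$$|\Pi w|\asymp\delta.\tag{7}$$
By the two ball inclusions, the conditional density of $(w^TZ-u)/r(u)$ is at most $C/\delta$, and at least $c/\delta$ on $[-c\delta,c\delta]$. The same bounds hold for the variable $h$ defined by $w^TZ=\tau_h(u)$. With (4) and (5), this gives the first inequality in (6).

The right side of (6) is at least a constant times
$$\delta^{-1}\int_{|h|\le c\delta}\|g\circ\tau_h-G\|_p^2\,dh\gtrsim\delta^{-2}\iint_{|h|,|h'|\le c\delta}\phi(h-h')^2\,dh\,dh'\gtrsim\omega_g(\delta)^2,$$
by the triangle inequality and (4). ∎

**Lemma 2.** *Put $\sigma=\|rm_K'\|_p$. Then $\sigma\lesssim1$, and*
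$$\omega(\delta)\lesssim\sigma\delta+\rho,\qquad\sigma\min(\delta,1/K)\lesssim\omega(\delta)+\rho.\tag{8}$$
*For $g\in\mathcal G$ and fixed $v,w\in\mathcal S$,*
$$E\{g(v^TZ)-g(w^TZ)\}^2\lesssim\min(1,K|v-w|)^2\|g\|_p^2.\tag{9}$$

*Proof.* On each knot interval, $p$ is at most a constant times its minimum over the middle half. Equivalence of norms for polynomials therefore gives $\|g'\|_p\lesssim K\|g\|_p$ for every continuous piecewise polynomial of bounded degree on these intervals. Integrating the derivative along the segment from $v$ to $w$, and using the density bound in Lemma 1, proves (9).

Next, $\partial_h(m_K\circ\tau_h)=(rm_K')\circ\tau_h$, and $\|r(rm_K')'\|_p\lesssim K\sigma$. Hence
$$\|m_K\circ\tau_h-m_K\|_p\lesssim|h|\sigma,\qquad\|m_K\circ\tau_h-m_K-hrm_K'\|_p\lesssim h^2K\sigma.$$
Use $h=c\min(\delta,1/K)$ in the second bound. Since $|\omega-\omega_{m_K}|\lesssim\rho$, we obtain (8). Finally, $m$ is Lipschitz, so $\omega(\delta)\lesssim\delta$. Taking $\delta=1/K$ in (8) gives $\sigma\lesssim1+K\rho\lesssim1$. ∎

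*Proof of Proposition 1.* For a uniformly bounded regression class with $L_2$ metric entropy of order $\varepsilon^{-1/a}$, the minimax rate under Gaussian errors is $n^{-a/(2a+1)}$, in mean square and in probability [Yang and Barron (1999)].

The map $(m,w)\mapsto f$ is Lipschitz in the sup norm, so our entropy is $O(\varepsilon^{-1/q}+\varepsilon^{-1/s})$. Two submodels with one-to-one links give the reverse bound. In the first, $w\equiv\mathbf1/d$, and $m(u)-u/2$ ranges over a small $C^q$ ball of functions supported in $[1/3,2/3]$. In the second, $m(u)=u/2$ and $w=\mathbf1/d+a(t)(1,-1,0,\dots,0)^T$, with $a$ in a small $C^s$ ball. ∎

## Appendix B: Proof of Theorem 1

We take one visit per subject, since a fixed number of visits changes $n$ only by a constant factor. We may assume $\alpha_c+\varepsilon<1/2$.

Fix a large integer $\nu$, on which constants may now depend. For even $b\to\infty$, redefine $K$ and set
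$$J=\nu^2,\qquad J'=\lfloor sJ/2\rfloor,\qquad L=\lceil b^{1+1/\nu}\rceil,\qquad Q=L^s,$$
$$K=\lceil Q^{J+\nu+2}\rceil,\qquad n=\lceil K^{2q}b^{J+J'}\rceil.$$

Take an instance of the problem in (A3) with $e=J+J'$. Group its parts into $J$ *time blocks* and $J'$ *link blocks*, each with $b$ parts. A vertex in time block $j$ is a pair $(i_j,\ell_j)$, with part $i_j\in\mathbb Z/b\mathbb Z$ and label $\ell_j\in\{0,\dots,L-1\}$. Under the alternative, let $\ell_j^*(i_j)$ be the planted label in that part.

### B.1. The weight function

Choose a smooth $\varphi$ with compact support in $(-1/2,1/2)$ such that $0\le\varphi\le1$, $\varphi(x)=1$ for $|x|\le1/2-b^{-\nu}$, and $\|\varphi^{(l)}\|_\infty\lesssim b^{\nu l}$ for each fixed $l$. For $1\le j\le J$, put
$$n_j(t)=\lfloor b^jt+1/2\rfloor,\qquad i_j(t)=n_j(t)\bmod b,\qquad\varphi_j(t)=\varphi\{b^jt-n_j(t)\}.$$
For a label vector $\ell=(\ell_1,\dots,\ell_J)$, define
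$$a_\ell(t)=Q^{-\nu-2}\sum_{j=1}^JQ^{-j}\ell_j\varphi_j(t),\qquad v_\ell(t)=\mathbf1/d+a_\ell(t)(1,-1,0,\dots,0)^T.$$
The planted weight function is $w(t)=v_{\ell^*(t)}(t)$, where $\ell^*(t)$ has coordinates $\ell_j^*\{i_j(t)\}$. We need three properties.

*(a) Smoothness.* Level $j$ of $w$ is a sum of disjoint smooth bumps of height at most $LQ^{-\nu-2-j}$. Each derivative costs a factor of order $b^{j+\nu}$. Since $b^s\le Q$, its $C^s$ norm is $O(LQ^{-2})=o(1)$. So $w$ satisfies the constraints of $\Theta$ for large $b$.

*(b) Each vector of parts is used only briefly.* We have $0\le n_1\le b$ and $|n_{j+1}-bn_j|\le b/2$. Thus $i_1$ leaves at most two choices for $n_1$, and $(n_j,i_{j+1})$ leaves at most two for $n_{j+1}$. For every $i=(i_1,\dots,i_J)$, the set $\{t:i(t)=i\}$ therefore has measure at most $2^Jb^{-J}$.

*(c) Separation.* Call level $j$ *unsettled* at $t$ if $\varphi_j(t)\ne1$. In that case $b^jt$ is within $b^{-\nu}$ of $\mathbb Z+1/2$. As $b$ is even, $b^{j+l}t$ is then within $1/b$ of an integer for $0<l<\nu$, so level $j+l$ is settled. Hence at most $J/\nu=\nu$ levels are unsettled at any time.

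At a given $t$, classify label vectors by their coordinates at the unsettled levels. There are at most $L^\nu$ classes. If two vectors in the same class first differ at level $j$, then, because $L\le Q$,
$$|a_\ell(t)-a_{\ell'}(t)|\ge Q^{-\nu-2}\Big\{Q^{-j}-(Q-1)\sum_{l=j+1}^JQ^{-l}\Big\}=Q^{-\nu-2-J}\ge1/K.$$

### B.2. A Bessel inequality

Fix a nonzero smooth $\Psi$ with compact support in $(0,1)$. For $0\le k<K$, put $\psi_k(u)=\Psi'(3Ku-K-k)$. These functions have disjoint supports in $[1/3,2/3]$. Define a feature vector $F$ by
$$F_{k,i,\ell}(t,z)=1\{i(t)=i\}\,\psi_k\{v_\ell(t)^Tz\}.$$
It does not depend on the clique, and its dimension is polynomial in $b$. We claim that
$$\|\theta^TF\|^2\lesssim\frac{L^\nu}{Kb^J}|\theta|^2\qquad\text{for all }\theta.\tag{10}$$
The argument is of large sieve type, as in the frame bounds for ridgelets [Candès (1999)].

Fix $t$ and one class from (c). Put $g_\ell=\sum_k\theta_{k,i(t),\ell}\psi_k$, with Fourier transform $\tilde g_\ell$ and compactly supported antiderivative $G_\ell$. The pair $(y,x)=(\mathbf1^TZ/d,\ Z_1-Z_2)$ has a bounded density, $|x|\le1$, and $v_\ell^TZ=y+a_\ell x$.

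Bound $1\{|x|\le1\}$ by $Ce^{-x^2/2}$ and apply Plancherel's identity in $y$. With sums taken over the class,
$$E\Big\{\sum_\ell g_\ell(y+a_\ell x)\Big\}^2\lesssim\int\sum_{\ell,\ell'}|\tilde g_\ell(\xi)||\tilde g_{\ell'}(\xi)|\,e^{-\xi^2(a_\ell-a_{\ell'})^2/2}\,d\xi.$$
By the separation in (c), each row sum of the exponential factors is $O(1+K/|\xi|)=O(1+K^2/\xi^2)$. The right side is therefore at most a constant times
$$\sum_\ell\int(g_\ell^2+K^2G_\ell^2)\lesssim K^{-1}\sum_{k,\ell}\theta_{k,i(t),\ell}^2.$$
Cauchy–Schwarz over the classes costs a factor $L^\nu$. Integrating over $t$ and using (b) proves (10).

Draw $n$ independent uniform design points, and let $\mathbf F$ be the matrix with rows $F(O_i)^T$. We use the matrix Chernoff inequality [Tropp (2012)]. It states that if $W$ is a sum of independent positive semidefinite matrices of norm at most $R$, then
$$\Pr(\|W\|_{\rm op}\ge x)\le\dim(W)\,2^{-x/R}\qquad\text{for }x\ge6\|EW\|_{\rm op}.$$
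For $W=\mathbf F^T\mathbf F$ we may take $R\lesssim L^J$. Define $\lambda$ by
$$\lambda^{-2}=\frac{CnL^\nu}{Kb^J}\asymp K^{2q-1}b^{J'}L^\nu,$$
with $C$ large. Since $\lambda^{-2}\gtrsim K\ge L^{J+2}$, (10) shows that $\lambda\|\mathbf F\|_{\rm op}\le1$ with probability tending to one.

### B.3. From the hypergraph to a sample

There are $(bL)^{J'}\le Q^J\le K$ ways to choose one vertex from each link block. Number them by distinct values of $k\in\{0,\dots,K-1\}$. For these $k$, the triples $(k,i,\ell)$ specify distinct sets of $e$ vertices.

Put $\vartheta=1/\log b$, and let $\phi_0$ be the standard normal density. If the set $(k,i,\ell)$ is a hyperedge, draw $Y_{k,i,\ell}$ from $N(\vartheta,1)$. Otherwise draw it from the density proportional to $\{2\phi_0(x)-\phi_0(x-\vartheta)\}_+$. For unused values of $k$, draw standard normals.

The expression in braces is negative only when $x>(\log2)/\vartheta$. So a fair bit is sent to within $O(e^{-c\log^2b})$ of $N(0,1)$ in total variation. The array has polynomial size. Up to total variation $o(1)$, and given the clique, its entries are thus independent normals with variance one. Their means are zero under the null. Under the alternative they are
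$$\vartheta\,1\{k\in\mathcal K\}\,1\{\ell_j=\ell_j^*(i_j)\text{ for all }j\},$$
where $\mathcal K$ is the set of planted tuples and $|\mathcal K|=b^{J'}$.

Multiply each slice $k$ by an independent random sign. Then apply, along the index $k$, the orthogonal discrete cosine matrix, whose entries are bounded by $\sqrt{2/K}$. Call the result $Y'$. The noise law is unchanged, and $\vartheta1_{\mathcal K}$ is replaced by a vector $\mu$. Orthogonality and Hoeffding's inequality give
$$|\mu|^2=\vartheta^2b^{J'},\qquad\Pr\{\|\mu\|_\infty>(b^{J'}/K)^{1/2}\}\le2Ke^{-1/(4\vartheta^2)}\to0.$$

If $\lambda\|\mathbf F\|_{\rm op}\le1$, draw a fresh standard normal vector $\xi$ and output the design together with the responses
$$\mathbf D=\lambda\mathbf FY'+(\mathrm{Id}-\lambda^2\mathbf F\mathbf F^T)^{1/2}\xi.$$
Otherwise output anything. The construction takes time polynomial in $b$.

Given the design, clique and signs, and with $Y'$ exactly Gaussian, $\mathbf D$ is Gaussian with identity covariance. Its mean is zero under the null. Under the alternative its mean is $m\{w(T_i)^TZ_i\}$, where $m=\lambda\sum_k\mu_k\psi_k$. With probability tending to one,
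$$\|m\|_{C^q}\lesssim\lambda\|\mu\|_\infty K^q\lesssim L^{-\nu/2}\to0.$$
Since $m$ is supported in $[1/3,2/3]$, Lemma 1 gives
$$\|f\|^2\asymp\int m^2\asymp\lambda^2|\mu|^2/K\asymp K^{-2q}L^{-\nu}(\log b)^{-2}.$$

### B.4. The exponent

As $b\to\infty$, the limits of $\log_b(1/\|f\|)$ and $\log_bn$ are
$$qsJ\{1+O(1/\nu)\}\qquad\text{and}\qquad(2qs+1+s/2)J\{1+O(1/\nu)\},$$
where these $O$ terms depend only on $q$ and $s$. Their ratio tends to $\alpha_c$ as $\nu\to\infty$. Fix $\nu$ so large that $\|f\|\ge n^{-\alpha_c-\varepsilon/2}$ for all large $b$.

Up to total variation $o(1)$, we have mapped the hypergraph null to $m=0$, and its alternative to a mixture of the alternatives in (i). A test as in (i) would therefore contradict (A3).

Given an estimator as in (ii), clip it to $[-\Lambda,\Lambda]$ and approximate its norm from $n^4$ uniform points. Reject when this approximation exceeds $2n^{-\alpha_c-\varepsilon}$. This test separates the two constructed hypotheses, whether the estimator is for $f$ or for $m$. That again contradicts (A3). ∎

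## Appendix C: Proof of Theorem 2

All windows have length at least $n^{-1/2}$. By Chernoff's inequality, they all contain enough observations with probability tending to one. By the inequalities of Chebyshev and Hoeffding, all of our polynomially many median estimates are then within two standard deviations of their targets, with probability tending to one. Here the standard deviation is that of one copy, given the earlier batches. We work on this event, in Appendix D as well.

The inequality $\alpha\le\alpha_*$ gives
$$K/N\lesssim\rho^2,\qquad\rho^{-1/s}/N\lesssim\rho^2,\tag{11}$$
and $\alpha\le\alpha_c$ gives
$$K^{1/2+1/s}/N\lesssim\rho^2.\tag{12}$$

**Selection.** For $v:I\to\mathcal S$, let $W_I(v)$ and $\eta(v)^2$ be the averages over $I$ of $\omega(|v-w|)^2$ and $\min(1,K|v-w|)^2$, respectively. By (6) and (8),
$$W_I(v)\lesssim R_I(v)\lesssim W_I(v)+\rho^2,\qquad\sigma\eta(v)/K\lesssim R_I(v)^{1/2}+\rho.\tag{13}$$
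By (9), both $(\mathrm{Id}-P_w)P_v$ and $(\mathrm{Id}-P_v)P_w$ have operator norm $O\{\eta(v)\}$. The difference
$$P_v-P_w=(\mathrm{Id}-P_w)P_v-P_w(\mathrm{Id}-P_v)$$
has rank $O(K)$. Its Hilbert–Schmidt norm is therefore $O\{\sqrt K\eta(v)\}$.

Put $A=P_{v'}-P_v$. Since $E(D^2\mid T,Z)$ is bounded, Hoeffding's decomposition bounds the variance of (3) by a constant times
$$\|Af\|_I^2/n_I+\|A\|_{\rm HS}^2/n_I^2.$$
Also $\|Af\|_I\le R_I(v)^{1/2}+R_I(v')^{1/2}$. Suppose now that every $v$ in a list satisfies
$$n_I^{-1}\lesssim\rho^2,\qquad\sqrt K\eta(v)/n_I\lesssim\rho\{R_I(v)^{1/2}+\rho\}.\tag{14}$$
Then the error of $\hat\Delta(v,v')$ is at most $\{R_I(v)+R_I(v')\}/2+C\rho^2$. For the selected $\hat v$ and any $v$ in the list,
$$\tfrac12R_I(\hat v)-\tfrac32R_I(v)-C\rho^2\le\hat\Delta(\hat v,v)\le\max_{v'}\hat\Delta(v,v')\le\tfrac32R_I(v)+C\rho^2.$$
Thus
$$R_I(\hat v)\lesssim\min_vR_I(v)+\rho^2.\tag{15}$$

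**Step 1.** Consider a power of two $B\asymp\max(K,\sigma/\rho)^{1/s}$. Since $B\lesssim\rho^{-1/s}\le N^{1/3}$, this value is among those tried, and (11) gives the first part of (14).

If $\sigma\le K\rho$, the second part follows from $\eta\le1$ and (12). If $\sigma>K\rho$, it follows from (13), because $s\ge1$ and so
$$\frac{K^{3/2}}{\sigma n_I}\lesssim\frac{K^{3/2}(\sigma/\rho)^{1/s-1}}{\rho N}\le\frac{K^{1/2+1/s}}{\rho N}\lesssim\rho.$$

By (2), (8) and (13), $R_I(v^*)\lesssim\rho^2$. Hence (15) and (13) give $W_I(\hat v)\lesssim\rho^2$ in every window. For the joined function $v$, the quantity $W_{[0,1]}(v)$ is the average of these. So $R_{[0,1]}(v)\lesssim\rho^2$ by (13).

**Steps 2 and 3.** For $I=[0,1]$, condition (14) follows from (11) alone. Hence $R_{[0,1]}(\hat w)\lesssim\rho^2$. Given $\hat w$,
$$E\|\hat f-P_{\hat w}f\|^2\lesssim K\log n/n=o(\rho^2).$$
Markov's inequality completes the proof. ∎

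## Appendix D: Proof of Theorem 3

The analysis of Steps 2 and 3 used (11) but not (12). By (13), it suffices to find an iterate with $\sup|v^\circ-w|\le\delta$ and $\omega(\delta)\lesssim\rho$. We may assume that $m$ is nondecreasing.

We prove the following for a large constant $A$. If
$$\sup|v^\circ-w|\le\delta\qquad\text{and}\qquad\omega(\delta)\ge A\rho,\tag{16}$$
then the next iterate is within $\delta/2$ of $w$, except on an event of probability $O(\log^{-2}n)$. This suffices, since there are $O(\log n)$ rounds and $\omega(\delta)\lesssim\delta$.

**Consequences of monotonicity.** Put $\Gamma_\delta=m\circ\tau_\delta-m\circ\tau_{-\delta}$. It is nonnegative and nondecreasing in $\delta$, and $\omega(\delta)\le\|\Gamma_\delta\|_p\le2\omega(\delta)$. For an integer $l\ge1$, telescoping gives
$$\Gamma_\delta=\sum_{i=1}^l\Gamma_{\delta/l}\circ\tau_{h_i},\qquad|h_i|\le\delta.\tag{17}$$
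The terms are nonnegative, so $\omega(\delta)^2\gtrsim l\,\omega(\delta/l)^2$. Hence, with a constant free of $\varepsilon_0$,
$$\omega(\varepsilon_0\delta)\lesssim\sqrt{\varepsilon_0}\,\omega(\delta).\tag{18}$$

**The weighting function.** Let $\bar g$ equal $E\hat g$ on the bins and $m$ elsewhere. By (5), with $h_1=(4/\kappa+1)\bar\delta$,
$$m\circ\tau_{-h_1}\le\bar g\le m\circ\tau_{h_1}.$$
There are $O(K\log n)$ bins, and their complement has $p$-measure $O(n^{-2})$. Thus
$$E\|\hat g-\bar g\|_p^2\lesssim K\log^2n/n\lesssim\rho^2/\log^2n.$$
Outside an event of probability $O(\log^{-2}n)$, it follows that $\|\gamma-\bar\gamma\|_p\lesssim\rho$, where
$$\Gamma_{2\bar\delta}\le\bar\gamma:=\bar g\circ\tau_{h_0}-\bar g\circ\tau_{-h_0}\le\Gamma_{2h_0}.$$

We claim that for any fixed $c_1\in(0,1)$ and large enough $A$,
$$\|\gamma\|_p\lesssim\omega(\bar\delta),\qquad\langle\gamma,\Gamma_{c_1\delta}\rangle_p\gtrsim\omega(\bar\delta)\omega(\delta).\tag{19}$$
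The first bound follows from (4) and (16).

For the second, apply (17) at scale $\bar\delta$ with $l=\lceil\bar\delta/(c_1\delta)\rceil$. Change variables and use $\Gamma_{\bar\delta}\circ\tau_{-h_i}\le\Gamma_{2\bar\delta}$ to get
$$\omega(\bar\delta)^2\le\sum_i\langle\Gamma_{\bar\delta},\Gamma_{\bar\delta/l}\circ\tau_{h_i}\rangle_p\lesssim l\,\langle\bar\gamma,\Gamma_{c_1\delta}\rangle_p.$$
We also have $\omega(\delta)\lesssim(\delta/\bar\delta)\omega(\bar\delta)+\rho$. This is trivial if $\bar\delta=\delta$, and follows from (8) otherwise. By (16) the term $\rho$ can be absorbed, which proves the second bound for $\bar\gamma$. Replacing $\bar\gamma$ by $\gamma$ costs $O\{\rho\,\omega(\delta)\}=O\{\omega(\bar\delta)\omega(\delta)/A\}$. This proves (19).

**The local statistic.** Fix $t$, and write $v=v(t)$ and $w=w(t)$. Given $v^TZ=u$, the event $|x|\le r(u)$ has probability of order one. On that event, $x/r(u)$ is uniform on the unit ball of $v^\perp$. Let $U$ be its coordinate along $\xi=\Pi w/|\Pi w|$. If $v=w$, any unit vector $\xi\in v^\perp$ will do.

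By symmetry, $E\{m(w^TZ)\zeta_v(Z)\mid v^TZ=u\}$ is $\xi$ times a scalar of order
$$E\Big[U_+\big\{m\big(u+|\Pi w|r(u)U\big)-m\big(u-|\Pi w|r(u)U\big)\big\}\Big].$$
By monotonicity, (5) and (7), this scalar lies between $c\,\Gamma_{c|v-w|}(u)$ and $C\,\Gamma_{C|v-w|}(u)$. For the lower bound, restrict to $U\ge1/2$.

Consequently, $S(v,v')$ is the average over $I$ of $a(t)\,\xi(t)^T\{v'(t)-v(t)\}$, where
$$0\le\langle\gamma,\Gamma_{c|v-w|}\rangle_p\lesssim a(t)\lesssim\|\gamma\|_p\,\omega(|v-w|),\qquad\xi^T(w-v)\asymp|v-w|.\tag{20}$$

**Halving the error.** Put $\Omega=\delta\,\omega(\bar\delta)\omega(\delta)$. The candidate $v^*$ is kept, and all kept candidates are within $3\delta$ of $w$. By (18)–(20),
$$\max_{v'}S(v^*,v')\le C\sqrt{\varepsilon_0}\,\Omega.$$

Now let $v$ be a kept candidate with $\sup_I|v-w|>\delta/2$, and take $\varepsilon_0\le1/16$. The difference $v-v^*$ is a polynomial of bounded degree. Markov's inequality for its derivative shows that $|v-w|\ge\delta/8$ on a fixed proportion of $I$. Write $v^*-v=(w-v)+(v^*-w)$ and use (19) and (20) to obtain
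$$S(v,v^*)\ge(c-C\varepsilon_0)\Omega.$$

Finally, each summand in $\hat S$ has second moment $O(\delta^2\|\gamma\|_p^2)$. Since $B\lesssim\varepsilon_0^{-1}\rho^{-1/s}$, (11) gives
$$|\hat S-S|\lesssim\delta\,\omega(\bar\delta)(B/N)^{1/2}\lesssim\Omega/(A\sqrt{\varepsilon_0}).$$
The constants in the last three displays are free of $\varepsilon_0$ and $A$. Choose $\varepsilon_0$ small and then $A$ large. The criterion at $v^*$ is then strictly smaller than at any such $v$, so the minimizer is within $\delta/2$ of $w$. ∎

## Appendix E: Proof of Theorem 4

We scan chi-square statistics of the type used in Ingster and Suslina (2003). Take $\alpha=\alpha_c$ for the first test and $\alpha=\alpha_t$ for the second. Use $B\asymp K^{1/s}$ windows, enough for (2) to give $\sup|v^*-w|\le c/K$ with $c$ small.

For the first test, let $I$ be the first window and scan $\mathcal V_I$. For the second, let $I=[0,1]$ and scan all ways of joining one candidate per window. Put $B'=B|I|$. In both cases the list has $\exp\{O(B'\log n)\}$ members, $B'\lesssim K$, and the choice of $\alpha$ gives
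$$N|I|\rho^2\asymp(KB')^{1/2}.$$

For each $v$ in the list, project the vector of responses with $T_i\in I$ onto the span of the vectors $(g\{v(T_i)^TZ_i\})_i$, $g\in\mathcal G$. Let $\chi_v$ be the squared norm of the projection minus its rank. Reject if
$$\max_v\chi_v>C(KB')^{1/2}\log n.$$
Under the null, the rejection probability tends to zero by a union bound and the inequality $\Pr(\chi_k^2-k>2\sqrt{kx}+2x)\le e^{-x}$ [Laurent and Massart (2000)].

Under the alternative, Lemma 1 gives $\|f\|_I\asymp\|m\|_p\asymp\|f\|$. Put $f^*=m_K\{v^*(t)^Tz\}$. By (9), for small $c$ and a large constant in the theorem,
$$\|f-f^*\|_I\le C(\rho+c\|m\|_p)\le\|f\|_I/2.$$
Given the design, the noncentrality $\lambda^*$ of $\chi_{v^*}$ is at least
$$\sum_{i:\,T_i\in I}\{f^2-(f-f^*)^2\}(O_i).$$
This sum has mean at least $\frac34n|I|\|f\|_I^2$ and variance $O(n|I|\|f\|_I^2)$. With probability tending to one, therefore,
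$$\lambda^*\gtrsim n|I|\rho^2\asymp(KB')^{1/2}\log^4n.$$
Given the design, $\chi_{v^*}$ has mean $\lambda^*$ and variance $O(K+\lambda^*)$. Chebyshev's inequality shows that the test rejects with probability tending to one. ∎
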